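# Tight Bounds on the Size of Positive Linear Programs for Multicommodity Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Positive (packing and covering) linear programs can be solved to relative accuracy $\epsilon$ in few parallel rounds. Multicommodity flow is usually put in this form with one variable per path, and this overhead has been regarded as necessary. We ask whether it is.

We consider programs in which each commodity contributes a block of variables and constraints that does not depend on the capacities. For maximum concurrent flow in directed $n$-node networks, with optimal paths of at most $L$ edges and $\epsilon\le 1/8$, the smallest block that guarantees a 2-approximation has worst-case size
$$\exp\tilde\Theta\Big(1+\min\big\{L,\ (\epsilon^2nL)^{1/3},\ (\epsilon n)^{1/2}\big\}\Big).$$
The lower bound holds for every finite approximation ratio. In particular, size $\exp\tilde O(\sqrt n)$ suffices for paths of any length, and is necessary for constant $\epsilon$. On the other hand, if $L^3\log n=o(\epsilon^2n)$, every block has size at least $1-o(1)$ times the number of paths. For maximum benefit flow with a multiplicative guarantee, every path needs its own variable.

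## 1 Introduction

### 1.1 Motivation

A positive linear program has nonnegative data, and each of its constraints is a packing or a covering constraint. A program of size $S$ can be solved to relative accuracy $\epsilon$ in $\mathrm{poly}(\log S,1/\epsilon)$ parallel rounds [LN93, BBR97, You01]. It is therefore tempting to design distributed flow algorithms by writing the flow problem in this form.

The obstacle is flow conservation. With a slack variable $y_v$, conservation at a node $v$ can be written positively as
$$\mathrm{in}(v)+y_v\le 1,\qquad \mathrm{out}(v)+y_v\ge 1 .$$
An approximate solution may then lose $\epsilon$ units of flow at every node, so this formulation needs $\epsilon$ to be about $1/n$. The alternative is a variable for each path. It tolerates any $\epsilon$, but it can have about $n^{L-1}$ variables.

Awerbuch, Khandekar and Rao [AKR07] motivate their steepest descent algorithms by stating that an exponential overhead is needed to fit flows into the positive framework. They base this on the path formulation, and prove no lower bound. We ask the question behind their statement: *how large must a positive linear program for flows be, if it will only be solved approximately?*

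### 1.2 The Model

Every directed $n$-node network is the complete directed graph with some capacities set to zero, so we work in the complete graph. Fix a commodity with source $s$ and sink $t$. All other nodes are *inner*. Unless stated otherwise, a *path* is a simple $s$–$t$ path, and $\mathbf 1_\gamma$ is the incidence vector of the edges of a path $\gamma$. Let $2\le L\le n-1$ and $0<\epsilon<1$, and let $\mathrm P$ be the number of paths with at most $L$ edges.

A *block* is a triple $(A,Q,C)$ of nonnegative matrices over common variables $z\ge0$. The rows of $A$ are indexed by edges, and $Az$ is the *load* of $z$. We call $z$ *$\epsilon$-feasible* if
$$Qz\le \mathbf 1,\qquad Cz\ge(1-\epsilon)\mathbf 1,$$
and *feasible* if this holds with $\epsilon=0$. The *support* of variable $j$ is $T_j=\{e:A_{ej}>0\}$. A block is

- **$L$-complete** if for every path $\gamma$ with at most $L$ edges there is a feasible $z(\gamma)$ with $Az(\gamma)\le\mathbf 1_\gamma$;
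- **$(\epsilon,\delta)$-accurate** if the load of every $\epsilon$-feasible $z$, used as capacities, admits an $s$–$t$ flow of value $1-\delta$ (on paths of any length);
- **$\epsilon$-sound** if every such load admits an $s$–$t$ flow of positive value.

Soundness is the least that any finite approximation ratio requires.

For *maximum concurrent flow* (MCF) with demands $d_i$ and capacities $c$, take a block for each commodity and add the packing constraints $\sum_i d_iA_iz_i\le\kappa c$. With $L$-complete blocks, this program is feasible whenever the demands can be routed with congestion $\kappa$ on paths of at most $L$ edges. With $(\epsilon,\delta)$-accurate blocks, any $\epsilon$-feasible solution gives a routing with congestion $\kappa/(1-\delta)$.

A block does not depend on the capacities. This reflects the distributed setting, where an agent does not know in advance what the other agents will leave for it. Some such restriction is needed, since an unrestricted reduction could solve the flow problem itself.

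**Complexity measure.** The *size* $S$ of a block is its number of variables plus its number of rows, so $S\ge n$. Logarithms are to base 2, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$.

### 1.3 Our results

Define
$$\Psi(n,L,\epsilon)=\min\big\{L,\ (\epsilon^2nL)^{1/3},\ (\epsilon n)^{1/2}\big\}.$$

**THEOREM 1.1.**
*(a) For $0<\delta<1$ and $\epsilon\le\delta/4$, there is an $L$-complete, $(\epsilon,\delta)$-accurate block with*
$$\log S=O\big((1+\Psi(n,L,\epsilon/\delta))\log^3(n/\delta)\big).$$
*(b) Every $L$-complete, $\epsilon$-sound block has*
$$\log S=\Omega\big(\Psi(n,L,\epsilon)/\log^{2/3}n\big).$$

For constant $\delta$, the two bounds on $\log S$ agree up to polylogarithmic factors, for all $L$ and all $\epsilon\le\delta/4$. Figure 1 shows the three regimes.

| Formulation | Range | $\log S$ |
|---|---|---|
| Edge variables with slacks | $\epsilon\le 1/(2n)$ | $O(\log n)$ |
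| Path variables | all $L$ | $O(L\log n)$ |
| Smallest block (this paper) | $L\le\epsilon\sqrt n$ | $\tilde\Theta(L)$ |
| Smallest block (this paper) | $\epsilon\sqrt n\le L\le\sqrt{n/\epsilon}$ | $\tilde\Theta(1+(\epsilon^2nL)^{1/3})$ |
| Smallest block (this paper) | $L\ge\sqrt{n/\epsilon}$ | $\tilde\Theta(1+\sqrt{\epsilon n})$ |

*Figure 1: Blocks that give a 2-approximation for MCF ($\epsilon\le1/8$).*

Since $\Psi(n,L,\epsilon)/\epsilon\ge\min\{L,\sqrt n\}$, the theorem also limits black-box algorithm design. A solver whose round guarantee is $(\log S)/\epsilon$ or worse cannot yield a guarantee below $\tilde\Omega(\min\{L,\sqrt n\})$, whichever blocks it is given.

For short paths we have a sharper bound.

**THEOREM 1.2.** *Let $L\le n/2$. In an $L$-complete, $\epsilon$-sound block, all but a fraction $24L^2\ln S/(\epsilon^2n)$ of the paths with exactly $L$ edges are supports of variables. Hence $S\ge(1-o(1))\mathrm P$ if $L^3\log n=o(\epsilon^2n)$.*

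One may also let the capacities enter more freely, as they do in cut conditions and metric inequalities. A *general positive program* is a system
$$Qz\le f+Bc,\qquad Cz\ge\mathbf 1,\qquad z\ge0,$$
with $Q,f,B,C$ fixed and nonnegative. Its size is again the number of variables and rows. It is $L$-complete if it is solvable for $c=\mathbf 1_\gamma$ whenever $\gamma$ has at most $L$ edges. It is $\epsilon$-sound if solvability with $Cz\ge(1-\epsilon)\mathbf 1$ implies that $c$ admits a positive $s$–$t$ flow.

**THEOREM 1.3.** *Every $L$-complete, $\epsilon$-sound general positive program has $\log S=\Omega(\min\{L,(\epsilon^2n)^{1/3}\})$. If $L$ and $1/\epsilon$ are $n^{o(1)}$, then $S\ge\mathrm P^{1-o(1)}$.*

In *maximum benefit flow* (MBF), the amount of flow is itself a variable. Theorem 3.1 shows that a block with a multiplicative guarantee then needs all $\mathrm P$ path variables, for every $L$ and every $\epsilon>0$.

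### 1.4 Comparison with existing work

We know of no earlier lower bound for positive formulations of flows, and of no earlier subexponential one at constant accuracy.

At high accuracy, positive programs remain hard. Solving them exactly is P-complete [TX98], and solving them very accurately is as hard as solving linear equations [KWZ20]. Those results concern the cost of solving a program, whereas ours concern what it can express.

Lower bounds for exact and approximate extended formulations [Yan91, BFPS15] cannot give our results, because flows have a small formulation with signed coefficients. The same formulation shows that the monotone linear programs of Oliveira and Pudlák [OP17] decide connectivity in polynomial size. Closest in spirit is the work of Kaibel and Walter [KaW15]. They show that for non-decomposable acyclic networks, an extension of the flow polytope that is a *simple polytope* needs as many facets as there are paths. Their restriction is geometric and involves no approximation.

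A block without the rows $Q$ yields a monotone depth-3 circuit that separates graphs with a short path from graphs with no path. Chen, Oliveira, Servedio and Tan [COST16] prove a size bound of $n^{\Omega(L^{1/d}/d)}$ for depth-$d$ circuits that detect paths of length $L\le n^{1/5}$, even with negations. Circuit bounds do not directly cover packing rows or the dependence on $\epsilon$.

We use several known ideas. Hitting long paths with random nodes is due to Ullman and Yannakakis [UY91]. Playing random paths against random cuts goes back to Karchmer and Wigderson [KW90]. Our use of hypercontractivity is in the spirit of [GKK+08]. The decomposition in §2.4 is a version of the density-restoring partition of [GPW17].

### 1.5 Intuitive explanation of the proofs

For the upper bound, we combine path variables, cut constraints and conservation constraints, each on a scale where it is affordable. The variables describe short pieces of a path. A small set of random *hubs* is handled by enumerating all its cuts. Once a cut is fixed, only one hub-to-hub leg of the path matters. Along this leg we enforce conservation at random *relays*. We test many signed sums of relays at once, so that the error $\epsilon$ is not paid at every relay.

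For the lower bounds, we break each path at a random edge. We discard the variables that use this edge, and scale up the others to restore their expectation. This is possible for every variable that does not contain the whole path. Averaging over many broken paths gives a solution that nearly satisfies every row, although its load does not connect $s$ to $t$. The trade-off comes from how well this average concentrates.

### 1.6 Outline of the rest of the paper

We construct the block for MCF in §2.1. We prove Theorem 1.2 in §2.2, the matching lower bound of Theorem 1.1 in §2.3, and Theorem 1.3 in §2.4. MBF is treated in §3.

## 2 Maximum Concurrent Multicommodity Flow Problem

We use two standard tools.

*Chernoff bounds.* Let $X$ be a sum of independent $[0,1]$ variables with mean at most $\mu$, and let $0<x\le1$. Then $\Pr[X\ge(1+x)\mu]\le e^{-x^2\mu/3}$, and $\Pr[X\ge R]\le2^{-R}$ for $R\ge6\mu$. If the mean equals $\mu$, then $\Pr[X\le(1-x)\mu]\le e^{-x^2\mu/2}$.

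*Bonami's inequality* [Bon70]. A polynomial $Y$ of degree $d$ in independent uniform signs satisfies $\|Y\|_p\le(p-1)^{d/2}\|Y\|_2$ for $p\ge2$. We combine it with Markov's inequality in the form $\Pr[|Y|>2\|Y\|_p]\le2^{-p}$.

### 2.1 A subexponential block

We prove Theorem 1.1(a). Put $\eta=\epsilon/\delta$ and
$$\lambda=\lceil\log(72n^2/\delta)\rceil,\qquad b=\big\lceil2\lambda\min\{(\eta^2nL)^{1/3},(\eta n)^{1/2}\}\big\rceil .$$

If $b\ge L$, we use the path formulation. It has a variable with load $\mathbf 1_\gamma$ for each path $\gamma$ of at most $L$ edges, and the single covering row $\sum_\gamma z_\gamma\ge1$. Here $\log S=O(L\log n)$ and $L\le1+2\lambda\Psi(n,L,\eta)$, as required.

So assume $b<L$. Then $b\le1+2\lambda\Psi(n,L,\eta)$. Set
$$\Lambda=\min\{L,\lceil n/b\rceil\},\qquad M=\lfloor\Lambda/b\rfloor .$$
Note that $\Lambda\le2n/b$. Let $q$ be a power of two between $\lambda n/(\Lambda b)$ and $2\lambda n/(\Lambda b)$. Whichever term attains the minimum in $b$, we have $b^3\ge8\lambda^3\eta^2n\Lambda$. Therefore
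$$M\sqrt q\,\lambda\epsilon\ \le\ \epsilon\lambda^{3/2}\sqrt{2n\Lambda/b^3}\ \le\ \delta/2.\tag{2.1}$$

A *sketch* consists of a set $H\supseteq\{s,t\}$ of *hubs*, and disjoint groups $X_1,\dots,X_M$ of other nodes, called *relays*. The hubs divide a path into *legs*, and the relays divide the legs into *segments*. A sketch *fits* a path if:

1. it has at most $6\lambda b$ inner hubs, and $|X_g|\le bq$ for every $g$;
2. every leg has at most $\Lambda$ edges;
3. every segment has at most $2\lambda b$ edges;
4. every leg contains at most $\lambda$ relays of each group.

**LEMMA 2.1.** *There are $N=\lceil4n\log n/\delta\rceil$ sketches, all satisfying condition 1, such that every path with at most $L$ edges is fitted by all but at most $\delta N/4$ of them.*

*Proof.* Make each inner node a hub with probability $\min\{1,\lambda b/n\}$. Independently, give each inner node a uniform color in $\{1,\dots,\Lambda\}$. For $g\le M$, let $X_g$ consist of the non-hubs of color $g$. Fix a path. Each of the following events has probability at most $2^{-\lambda}$.

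- There are more than $6\lambda b$ inner hubs.
- A given group has more than $bq\ge\lambda n/\Lambda$ nodes.
- When $\Lambda<L$, so that $\Lambda\ge n/b$: a given run of $\Lambda$ consecutive inner nodes of the path has no hub.
- When $M\ge1$, so that $M/\Lambda\ge1/(2b)$: a given run of $2\lambda b$ consecutive inner nodes has only colors above $M$.
- A given run of $\Lambda$ consecutive inner nodes (truncated at the end of the path) has more than $\lambda$ nodes of a given color.

There are at most $1+3n+n^2\le3n^2$ such events. If none occurs, the sketch fits: condition 2 is automatic when $\Lambda=L$, and it implies condition 3 when $M=0$. So a random sketch fails with probability at most $\delta/24$.

Among $N$ independent sketches, at least $\delta N/4$ fail with probability at most $2^{-\delta N/4}\le n^{-n}$. There are fewer than $n^n$ paths, so some choice works for all of them. Finally, replace any sketch that violates condition 1 by the sketch with $H=\{s,t\}$ and no relays. ∎

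**LEMMA 2.2.** *For a set $X$ of at most $bq$ nodes, there is a family of at most $(2q)^b$ vectors $\varphi\in\{\pm1\}^X$, called tests, such that $\max_\varphi\varphi\cdot x\ge\|x\|_1/\sqrt q$ for all $x\in\mathbb R^X$.*

*Proof.* Pad $X$ and split it into $b$ parts of size $q$. A test chooses, for each part, a row of a $q\times q$ Hadamard matrix $\mathcal H$ or its negation. On each part, $\|\mathcal Hx\|_\infty\ge\|\mathcal Hx\|_2/\sqrt q=\|x\|_2\ge\|x\|_1/\sqrt q$. Sum over the parts. ∎

**The variables.** Each sketch $\nu$ from Lemma 2.1 has its own variables. There is one for every triple $(\pi,r,\beta)$, where

- $\pi=(\pi_0,\pi_1,\dots)$ is a sequence of distinct hubs from $s$ to $t$, and $r\ge1$ is a position in it;
- $\beta$ is a simple directed path with between 1 and $2\lambda b$ edges, which begins at $\pi_{r-1}$ or at a relay, and ends at $\pi_r$ or at a relay.

The load of this variable is $\mathbf 1_\beta/N$. The sketch also has an *escape* variable $u_\nu$ and slack variables, all with zero load.

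**The rows.** Let $W\subset H$ contain $s$ but not $t$. Let $J_W$ be the set of triples in which $r$ is the first position with $\pi_r\notin W$. We form three sums over the variables in $J_W$:

- $\mathrm{start}_W$, over those whose $\beta$ begins at a hub;
- $\mathrm{out}_W(v)$, over those whose $\beta$ begins at the relay $v$;
- $\mathrm{in}_W(v)$, over those whose $\beta$ ends at the relay $v$.

For each sketch and each $W$, add the covering row
$$\mathrm{start}_W+u_\nu\ge1.\tag{2.2}$$
For each sketch, each $W$, each group $X_g$ and each test $\varphi$ on $X_g$, take a new slack variable $y$ and add
$$\begin{aligned}\sum_{\varphi(v)=1}\mathrm{in}_W(v)+\sum_{\varphi(v)=-1}\mathrm{out}_W(v)+y&\le\lambda,\\ \sum_{\varphi(v)=1}\mathrm{out}_W(v)+\sum_{\varphi(v)=-1}\mathrm{in}_W(v)+y&\ge\lambda.\end{aligned}\tag{2.3}$$
Finally, add the packing row $\sum_\nu u_\nu\le\delta N/4$. Dividing each row by its right-hand side gives a block.

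Per sketch, the numbers of sequences $\pi$, pieces $\beta$, sets $W$ and tests are all $2^{O(\lambda^2b)}$. Hence $\log S=O(\lambda^2b)$, which is the claimed bound.

**LEMMA 2.3.** *The block is $L$-complete and $(\epsilon,\delta)$-accurate.*

*Proof.* Let $\gamma$ have at most $L$ edges. If $\nu$ does not fit $\gamma$, set $u_\nu=1$, its slacks to $\lambda$, and its other variables to zero.

If $\nu$ fits $\gamma$, let $\pi$ be the sequence of hubs on $\gamma$. Set the variable $(\pi,r,\beta)$ to 1 whenever $\beta$ is a segment of the $r$th leg. Set $u_\nu$ and the remaining triples to zero. For each $W$, the nonzero variables in $J_W$ are the segments of one leg. So $\mathrm{start}_W=1$, and $\mathrm{in}_W(v)=\mathrm{out}_W(v)$ indicates whether $v$ lies on this leg. By condition 4, a nonnegative slack makes both rows of (2.3) tight.

Each sketch contributes load at most $\mathbf 1_\gamma/N$, and $\sum_\nu u_\nu\le\delta N/4$. This proves completeness.

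Now let $z$ be $\epsilon$-feasible, and let $U$ be a node set containing $s$ but not $t$. Fix a sketch and put $W=U\cap H$. Subtracting the rows of (2.3) gives $\varphi\cdot(\mathrm{in}_W-\mathrm{out}_W)\le\epsilon\lambda$ for every test. By Lemma 2.2 and (2.1),
$$\sum_{\text{relays }v}|\mathrm{in}_W(v)-\mathrm{out}_W(v)|\le M\sqrt q\,\epsilon\lambda\le\delta/2 .$$

The number of edges of $\beta$ that leave $U$ is at least $\mathbf 1[\beta\text{ begins in }U]-\mathbf 1[\beta\text{ ends in }U]$. For triples in $J_W$ we have $\pi_{r-1}\in U$ and $\pi_r\notin U$. So the load that this sketch puts on edges leaving $U$ is at least $1/N$ times
$$\mathrm{start}_W+\sum_{\text{relays }v\in U}\big(\mathrm{out}_W(v)-\mathrm{in}_W(v)\big)\ \ge\ 1-\epsilon-u_\nu-\delta/2 .$$
Summing over the sketches, the total load leaving $U$ is at least $1-\epsilon-\delta/4-\delta/2\ge1-\delta$. The max-flow min-cut theorem completes the proof. ∎

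### 2.2 Short paths need their own variables

Fix an $L$-complete, $\epsilon$-sound block. Note that $z_j(\gamma)>0$ implies $T_j\subseteq\gamma$. Suppose that $\gamma$ has $\ell$ edges and that $T_j$ is a proper subset of them. For an edge $e$ of $\gamma$, put
$$\theta_j(\gamma,e)=\frac{\ell}{\ell-|T_j|}\,\mathbf 1[e\notin T_j].$$
Then
$$\theta_j\le\ell,\qquad\sum_{e\in\gamma}(\theta_j(\gamma,e)-1)=0,\qquad\sum_{e\in\gamma}|\theta_j(\gamma,e)-1|=2|T_j|.\tag{2.4}$$

If no variable has support $\gamma$, define $z(\gamma,e)$ by multiplying each nonzero $z_j(\gamma)$ by $\theta_j(\gamma,e)$. The load of $z(\gamma,e)$ is carried by $\gamma\setminus\{e\}$. Its average over $e\in\gamma$ is $z(\gamma)$.

*Proof of Theorem 1.2.* Call a path with exactly $L$ edges *unlisted* if it is not the support of a variable. Let $\phi$ be the fraction of such paths that are unlisted, and assume $\phi>0$.

A random ordering of the inner nodes can be cut into $\lfloor(n-2)/(L-1)\rfloor\ge n/(2L)$ internally disjoint paths with $L$ edges, each uniformly distributed. So there are $w\ge\phi n/(2L)$ internally disjoint unlisted paths $\gamma_1,\dots,\gamma_w$. Choose edges $e_a\in\gamma_a$ independently and uniformly, and put
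$$y=\frac1w\sum_{a=1}^w z(\gamma_a,e_a).$$
The load of $y$ does not connect $s$ to $t$.

For a packing row $R$, the numbers $Rz(\gamma_a,e_a)$ are independent, lie in $[0,L]$, and have mean at most 1. For a covering row, dividing them by $Rz(\gamma_a)\ge1$ gives numbers in $[0,L]$ with mean 1. So $y$ violates any given row by more than $\epsilon/2$ with probability at most $e^{-\epsilon^2w/(12L)}$.

If this probability were below $1/S$, some outcome would make $y/(1+\epsilon/2)$ an $\epsilon$-feasible vector, contradicting soundness. Hence $w\le12L\ln S/\epsilon^2$, which gives the bound on $\phi$.

For the last claim we may assume $S\le\mathrm P\le n^L$. Then $\phi=o(1)$, and paths with fewer than $L$ edges make up only an $O(1/n)$ fraction of $\mathrm P$. ∎

### 2.3 The matching lower bound

Averaging over disjoint paths does not concentrate well enough for Theorem 1.1(b). We average instead over all paths that cross a random cut exactly once.

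Take $\ell-1$ *layers* of $2w$ inner nodes each. The nodes of layer $h$ are $(h,a,x)$, with $a\in\{1,\dots,w\}$ and $x\in\{\pm1\}$. We consider the paths $\gamma=(a,x)$ that visit one node $(h,a_h,x_h)$ of each layer, in order. Their edges are $e_1,\dots,e_\ell$, where $e_i$ enters layer $i$ and $e_\ell$ enters $t$.

Choose independent uniform signs $\xi_{h,a}$, and let $U$ consist of $s$ and all nodes $(h,a,\xi_{h,a})$. Put $\sigma_h(i)=1$ for $h<i$, and $\sigma_h(i)=-1$ for $h\ge i$. Let $\mu_\xi$ be the following distribution on pairs $(\gamma,i)$: choose $i\in\{1,\dots,\ell\}$ and the vector $a$ uniformly and independently, and set $x_h=\xi_{h,a_h}\sigma_h(i)$. Then $e_i$ is the only edge of $\gamma$ that leaves $U$.

Write $\rho=\lceil\log\ell\rceil$. The point of the next lemma is the factor $1/\ell$.

**LEMMA 2.4.** *Let $p\ge2$ and $w\ge4p$. Suppose that $\sum_ig(\gamma,i)=0$ and $\sum_i|g(\gamma,i)|\le1$ for every $\gamma$. Then with probability at least $1-2^{-p}$ over $\xi$,*
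$$\big|\mathbb E_{\mu_\xi}\,g\big|\le\frac{16\rho}{\ell}\sqrt{\frac pw}.$$

*Proof.* For fixed $a$ and $i$, expand $g((a,x),i)=\sum_D\hat g_{a,i}(D)\prod_{h\in D}x_h$, where $D$ ranges over sets of layers. Then
$$Y:=\ell\,\mathbb E_{\mu_\xi}g=\mathbb E_a\sum_D\Gamma_a(D)\prod_{h\in D}\xi_{h,a_h},\qquad\Gamma_a(D)=\sum_i\hat g_{a,i}(D)\prod_{h\in D}\sigma_h(i).$$
Since $\sum_ig(\gamma,i)=0$, we have $\sum_i\hat g_{a,i}(D)=0$ for all $D$. In particular $\Gamma_a(\emptyset)=0$. For $D=\{h_1>\dots>h_d\}$,
$$\prod_{h\in D}\sigma_h(i)=1+2\sum_{k=1}^d(-1)^k\,\mathbf 1[i\le h_k],$$
and the constant term contributes nothing to $\Gamma_a(D)$.

Let $I$ range over the dyadic subintervals of $\{1,\dots,\ell\}$ with lengths $1,2,\dots,2^{\rho-1}$. Put $g_{a,I}(x)=\sum_{i\in I}g((a,x),i)$. Each set $\{1,\dots,h_k\}$ is a disjoint union of at most $\rho$ such intervals. By Cauchy–Schwarz,
$$\Gamma_a(D)^2\le4d^2\rho\sum_I\hat g_{a,I}(D)^2 .$$
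Intervals of the same length are disjoint, so $\sum_Ig_{a,I}(x)^2\le\rho$ for every $x$. Parseval's identity now gives
$$\sum_{|D|=d}\Gamma_a(D)^2\le4d^2\rho^2 .$$

Let $Y_d$ be the part of $Y$ of degree $d$ in $\xi$. Its monomials are indexed by a set $D$ of size $d$ and a value $\alpha$ of $(a_h)_{h\in D}$. The coefficient of such a monomial is $w^{-d}\,\mathbb E[\Gamma_a(D)\mid a_D=\alpha]$. By Jensen's inequality,
$$\|Y_d\|_2^2\le w^{-d}\,\mathbb E_a\sum_{|D|=d}\Gamma_a(D)^2\le4d^2\rho^2w^{-d}.$$
Bonami's inequality and $\sqrt{p/w}\le1/2$ give
$$\|Y\|_p\le2\rho\sum_{d\ge1}d\,(p/w)^{d/2}\le8\rho\sqrt{p/w}.$$
The lemma follows from Markov's inequality. ∎

**LEMMA 2.5.** *Consider an $L$-complete, $\epsilon$-sound block, and let $p=\lceil\log(4S/\epsilon)\rceil$. If $p<\ell\le L$, $w\ge4p$ and $2w\ell\le n$, then*
$$\epsilon<\frac{128\,\rho\,p^{3/2}}{\ell\sqrt w}.$$

*Proof.* Call a layered path *good* if it contains no support $T_j$ with more than $p$ edges. A support with more than $p$ edges prescribes at least $p$ inner nodes. Under $\mu_\xi$, given $i$, the inner nodes of the path are independent, and each is uniform over $w$ values. So for every $\xi$, the path fails to be good with probability at most $Sw^{-p}\le\epsilon/4$. Define
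$$y=\mathbb E_{(\gamma,i)\sim\mu_\xi}\big[\mathbf 1[\gamma\text{ good}]\cdot z(\gamma,e_i)\big].$$
This is well defined because $p<\ell$. The load of $y$ vanishes on every edge leaving $U$.

Fix a packing or covering row $R$. For good $\gamma$, put
$$\omega_j(\gamma)=\frac{R_jz_j(\gamma)}{\max\{1,Rz(\gamma)\}},$$
and put $\omega_j(\gamma)=0$ for other $\gamma$. Then $\sum_j\omega_j(\gamma)\le1$. By (2.4), the function
$$g(\gamma,i)=\frac1{2p}\sum_{j:\,\omega_j(\gamma)>0}\omega_j(\gamma)\big(\theta_j(\gamma,e_i)-1\big)$$
satisfies the hypotheses of Lemma 2.4, and it does not depend on $\xi$. Since $S2^{-p}<1$, there is one $\xi$ for which every row satisfies
$$2p\,|\mathbb E_{\mu_\xi}g|\le\Delta:=\frac{32\rho\,p^{3/2}}{\ell\sqrt w}.$$

For a packing row and good $\gamma$, we have $\omega_j=R_jz_j(\gamma)$. Hence $Ry\le1+\Delta$. For a covering row and good $\gamma$, we have $\omega_j\le R_jz_j(\gamma)$ and $\sum_j\omega_j=1$. Hence $Ry\ge1-\epsilon/4-\Delta$.

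If $\Delta\le\epsilon/4$, then $y/(1+\epsilon/4)$ is $\epsilon$-feasible, which contradicts soundness. So $\Delta>\epsilon/4$. ∎

*Proof of Theorem 1.1(b).* If $\epsilon<1/n$, then $\Psi<1$ and there is nothing to prove. Otherwise $p=O(\log S)$, and it suffices to bound $p$.

If $p\ge L$ or $p>\sqrt n/4$, then $p\ge\Psi/4$. In the remaining case, take
$$\ell=\min\{L,\lfloor n/(8p)\rfloor\},\qquad w=\lfloor n/(2\ell)\rfloor .$$
The hypotheses of Lemma 2.5 hold, and $w\ge n/(4\ell)$. So $\epsilon<256\rho\,p^{3/2}/\sqrt{n\ell}$.

If $\ell=L$, this gives $p=\Omega((\epsilon^2nL)^{1/3}/\rho^{2/3})$. Otherwise $\ell\ge n/(16p)$, and it gives $p=\Omega(\sqrt{\epsilon n/\rho})$. Since $\rho=O(\log n)$, the theorem follows. ∎

### 2.4 General positive programs

In a general positive program, a variable has no support. We recover a substitute from the set of paths that use the variable.

**LEMMA 2.6.** *Consider an $L$-complete, $\epsilon$-sound general positive program, and let $p=\lceil\log(2S)\rceil$. If $1\le d\le L-1$, $dw\le n-2$ and $w\ge256pd/\epsilon^2$, then*
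$$S>\frac\epsilon4\Big(\frac{\epsilon w}{4p}\Big)^d .$$

*Proof.* Put $\tau=\epsilon/(4p)$, and suppose to the contrary that $S(\tau w)^{-d}\le\epsilon/4$. Let $G_0$ have $d$ layers of $w$ inner nodes, with all edges from $s$ to the first layer, from each layer to the next, and from the last layer to $t$. Below, $\gamma$ ranges over the $w^d$ paths of $G_0$, the expectation $\mathbb E_\gamma$ is uniform, and $z(\gamma)$ is a solution for $c=\mathbf 1_\gamma$.

*Step 1: atoms.* Let $\Omega$ be a set of more than $\tau^{-d}$ paths. For a set $F$ of inner nodes, let $\Omega_F$ consist of the paths in $\Omega$ that contain $F$. Choose a largest $F$ with $|\Omega_F|\ge\tau^{|F|}|\Omega|$. Then $F$ misses some layer, since otherwise $|\Omega|\le\tau^{-d}$. By maximality, every inner node outside $F$ lies on fewer than $\tau|\Omega_F|$ paths of $\Omega_F$. Call $\Omega_F$ an *atom* with *core* $F$. Remove it, and repeat until at most $\tau^{-d}$ *leftover* paths remain.

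Apply this to each of the finitely many distinct sets $\{\gamma:z_j(\gamma)>u\}$, $u>0$. In the identity $z_j(\gamma)=\int_0^\infty\mathbf 1[z_j(\gamma)>u]\,du$, drop the leftover paths of each set. We obtain
$$z'_j(\gamma)=\sum_{\alpha:\,j(\alpha)=j}t_\alpha\,\mathbf 1[\gamma\in\Omega_\alpha]\ \le\ z_j(\gamma),$$
where each $\alpha$ indexes an atom $\Omega_\alpha$ with core $F_\alpha$ and weight $t_\alpha>0$.

For a covering row $R$, we have $\sum_{j:R_j>0}R_j\min\{z_j(\gamma),1/R_j\}\ge1$. Dropping leftovers at levels $u\le1/R_j$ reduces the $j$th term by at most $(\tau w)^{-d}$ on average over $\gamma$. Therefore
$$\mathbb E_\gamma\min\{1,Rz'(\gamma)\}\ge1-\epsilon/4.\tag{2.5}$$

*Step 2: a random cut.* Give the inner nodes of $G_0$ independent uniform signs $\chi(v)$. Let $U$ consist of $s$ and the nodes with sign $+1$. For each atom, fix a layer missed by its core. Put $\sigma_\alpha(v)=1$ for nodes before this layer, and $\sigma_\alpha(v)=-1$ for nodes after it. Define
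$$m_\alpha=\prod_{v\in F_\alpha}\big(1+\sigma_\alpha(v)\chi(v)\big),\qquad y_j=\sum_{\alpha:\,j(\alpha)=j}m_\alpha t_\alpha\frac{|\Omega_\alpha|}{w^d}.$$
Then $m_\alpha\ge0$ and $\mathbb E\,m_\alpha=1$. If $m_\alpha>0$, no edge of $G_0$ with both ends in $F_\alpha\cup\{s,t\}$ leaves $U$.

Suppose that weights $\omega_\alpha(\gamma)\ge0$ vanish outside $\Omega_\alpha$ and satisfy $\sum_\alpha\omega_\alpha(\gamma)\le1$. Let $Y=\sum_\alpha m_\alpha\,\mathbb E_\gamma\omega_\alpha(\gamma)$. In $Y$, the coefficient of $\prod_{v\in D}\chi(v)$ has absolute value at most $\Pr[\gamma\text{ contains }D]\le w^{-|D|}$. There are at most $(dw)^k$ sets $D$ of size $k$. So Bonami's inequality gives
$$\|Y-\mathbb EY\|_p\le\sum_{k\ge1}(pd/w)^{k/2}\le\epsilon/8 .$$
Hence, with probability at least $1-2^{-p}$,
$$|Y-\mathbb EY|\le\epsilon/4.\tag{2.6}$$

*Step 3: the rows.* For a covering row $R$, take
$$\omega_\alpha(\gamma)=\frac{R_{j(\alpha)}t_\alpha\mathbf 1[\gamma\in\Omega_\alpha]}{\max\{1,Rz'(\gamma)\}}.$$
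Then (2.5) and (2.6) give $Ry\ge1-\epsilon/2$.

Now consider a packing row $Q_kz\le f_k+B_kc$. Let $K$ be the set of edges $e$ of $G_0$ with $B_{ke}>0$. Call the row *exposed* if every edge of $K$ leaves $U$. If $K$ touches more than $p$ inner nodes, the row is exposed with probability at most $2^{-p}$.

Suppose instead that $K$ touches at most $p$ inner nodes. Let $\Omega'_\alpha$ consist of the paths in $\Omega_\alpha$ with no edge in $K$. Every path with no edge in $K$ has $Q_kz'(\gamma)\le f_k$. Apply (2.6) to the weights $Q_{k,j(\alpha)}t_\alpha\mathbf 1[\gamma\in\Omega'_\alpha]/f_k$. This gives
$$\sum_\alpha Q_{k,j(\alpha)}\,m_\alpha t_\alpha\frac{|\Omega'_\alpha|}{w^d}\le(1+\epsilon/4)f_k .$$
(If $f_k=0$, every term on the left is zero.)

If the row is exposed and $m_\alpha>0$, then every edge of $K$ has an inner end outside $F_\alpha$. There are at most $p$ such ends, so $|\Omega'_\alpha|\ge(1-p\tau)|\Omega_\alpha|=(1-\epsilon/4)|\Omega_\alpha|$. Thus an exposed row satisfies
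$$Q_ky\le\frac{1+\epsilon/4}{1-\epsilon/4}\,f_k .$$

Each row has one bad event, of probability at most $2^{-p}$. So some $\chi$ avoids all of them. Scale $y$ by $(1-\epsilon/4)/(1+\epsilon/4)\ge1-\epsilon/2$. Then every covering row is at least $1-\epsilon$, and every exposed packing row is at most $f_k$.

Give a sufficiently large capacity to the edges of $G_0$ that do not leave $U$, and capacity zero to all other edges. This satisfies the packing rows that are not exposed. These capacities admit no $s$–$t$ flow, contradicting soundness. ∎

*Proof of Theorem 1.3.* We may assume $\epsilon^2n\ge1$. Take $d=\min\{L-1,\lfloor(\epsilon^2n)^{1/3}\rfloor\}$ and $w=\lfloor(n-2)/d\rfloor\ge n/(6d)$. If $w<256pd/\epsilon^2$, then $p>d/1536$. Otherwise Lemma 2.6 gives $S>(\epsilon/4)(64/\epsilon)^d\ge16^d$. In both cases $\log S=\Omega(d)$.

For the second claim, we may assume $S\le n^L$, so that $p=n^{o(1)}$. Take $d=L-1$ and $w=\lfloor(n-2)/d\rfloor=n^{1-o(1)}$. Lemma 2.6 gives $S\ge n^{(1-o(1))(L-1)}$, while $\mathrm P\le n^{L-1}$. ∎

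## 3 Maximum Benefit Multicommodity Flow Problem

In MBF a commodity chooses how much to send, and it may send nothing. A *benefit block* is a block together with a vector $v\ge0$, where $v\cdot z$ is the amount of flow claimed by $z$.

It is $L$-complete if some feasible $z^0$ has zero load, and every path $\gamma$ with at most $L$ edges has a feasible $z(\gamma)$ with $Az(\gamma)\le\mathbf 1_\gamma$ and $v\cdot z(\gamma)\ge1$. It is $\epsilon$-sound if the load of every $\epsilon$-feasible $z$ with $v\cdot z>0$ admits a positive flow. Any multiplicative guarantee on the claimed flow implies soundness. Pure packing programs are the case with no covering rows.

**THEOREM 3.1.** *For every $\epsilon>0$, in an $L$-complete, $\epsilon$-sound benefit block, every path with at most $L$ edges is the support of a variable.*

*Proof.* Given $\gamma$, choose $j$ with $v_jz_j(\gamma)>0$. Let $z''$ agree with $z(\gamma)$ in coordinate $j$ and be zero elsewhere. Put $z=(1-\epsilon)z^0+\epsilon z''$. Then $Qz\le\mathbf 1$, $Cz\ge(1-\epsilon)\mathbf 1$ and $v\cdot z>0$. The load of $z$ is carried by $T_j\subseteq\gamma$. By soundness, $T_j$ connects $s$ to $t$, so $T_j=\gamma$. ∎

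The saving in §2.1 thus depends on knowing the demand, which fixes the scale against which the errors are measured.

## 4 Conclusions and Open Questions

For blocks, the assertion of [AKR07] holds in a strong form for MBF, and for MCF with short paths. For MCF with long paths and constant accuracy, the overhead is $\exp\tilde\Theta(\sqrt n)$, far below the number of paths.

Three questions remain. First, for general positive programs with constant $\epsilon$ and unrestricted $L$, we have only placed $\log S$ between $\Omega(n^{1/3})$ and $\tilde O(\sqrt n)$. Second, our lower bounds use dense networks, and planar networks may admit much smaller blocks. Third, we do not know whether the lower bounds survive when capacities may also appear in the covering rows.
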